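# Longest Cycles in Undirected Graphs: An $n^\varepsilon$-Approximation in Randomized Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of finding a longest cycle or path in an arbitrary undirected graph with $n$ vertices. For every fixed $\varepsilon>0$ we give a randomized algorithm that achieves an $n^\varepsilon$-approximation in quasi-polynomial time $\exp((\log n)^{O(1/\varepsilon^2)})$. The published polynomial time algorithms guarantee only a ratio of $n^{1-o(1)}$. Karger, Motwani, and Ramkumar [15] conjectured that an $n^\delta$-approximation is NP-hard for some $\delta>0$. Our result refutes this conjecture, unless NP has randomized quasi-polynomial time algorithms. Our approach uses the ellipsoid method to search for a subgraph of logarithmic degree that either yields a long cycle or exposes cuts that an optimal cycle rarely crosses.

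## 1 Introduction

The LONGEST PATH and LONGEST CYCLE problems are the optimization versions of the Hamiltonian path and cycle problems. In directed graphs they are NP-hard to approximate within $n^{1-\varepsilon}$ [3]. In an undirected graph with optimum $L$, color-coding [1] finds a path of logarithmic length. Björklund and Husfeldt [2] and Gabow [10] improved this, and Gabow and Nie [11] reached length $\exp(\Omega(\sqrt{\log L}))$. Karger, Motwani, and Ramkumar [15] showed that a ratio of $2^{\log^{1-\gamma}n}$, for any $\gamma>0$, would place NP in quasi-polynomial time. They conjectured that some ratio $n^\delta$ is NP-hard.

Another line of work first finds a well connected subgraph of low degree, and then looks for a cycle inside it. In this way Feder and Motwani [8] obtained length $L^{\Omega(1/(\log(n/L)+\log\log n))}$. Feder, Motwani, and Zhu [9] extended the method to large 2-connected subgraphs and 3-connected minors of low degree. The degrees there carry a factor $n/L$, and the logarithm of the degree is then lost in the exponent. None of these results guarantees a ratio better than $n^{1-o(1)}$.

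In this paper we avoid both losses, and obtain an $n^\varepsilon$-approximation for all undirected graphs and every fixed $\varepsilon>0$ (Theorem 11). The algorithm is randomized and runs in quasi-polynomial time. We do not obtain polynomial time. The reduction in [15] applies equally to quasi-polynomial algorithms, so within this time bound the ratio cannot be lowered to $2^{\log^{1-\gamma}n}$ unless NP has such algorithms.

The algorithm keeps fractional edge values with degree at most 2, and samples from them a minor of logarithmic degree. If the optimal cycle rarely crosses the small cuts of this minor, we guess the crossings and recurse. Otherwise we try to pack many disjoint paths, found recursively, and merge them into one cycle. A failed packing gives a linear inequality that separates the edge values from the optimal cycle. A successful packing gives a cycle that need not fit the crossings guessed earlier, so we postpone these cycles and collect many of them together at the end.

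Several ideas come from earlier work. Unbreakable graphs are used as in Cygan et al. [7], and our rank function is an edge version of the one for the tangles of Robertson and Seymour [18]. Segal and Verstraete [20] merge cycles repeatedly to find cycles of polynomial length in tough graphs; see also Christoph, Hunter, and Sudakov [6]. Using a failed rounding as a separation oracle goes back to Carr et al. [5]. Obtaining an Eulerian subgraph from two disjoint spanning trees is Jaeger's argument [13].

Section 2 constructs heavy cycles in unbreakable graphs of low degree. Section 3 collects the postponed cycles. Section 4 treats general graphs.

## 2 Unbreakable Graphs of Low Degree

Fix $\varepsilon=1/h$ for an integer $h$, and assume that the input size $n$ is large in terms of $h$. Logarithms are to base 2. Let $g=C\lceil\log n\rceil$ for a sufficiently large absolute constant $C$. Every multigraph that arises has $O(n)$ vertices. If it has at least twice as many edges as vertices, it therefore has a cycle of length at most $g$, where loops and parallel pairs count as cycles. *Disjoint* means vertex-disjoint.

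Write $\partial X$ for the set of edges leaving $X$, and call $|\partial X|$ the *boundary* of $X$. Let $H$ be a multigraph of maximum degree at most $g$ with vertex weights $\mu\ge0$, and let $q\ge g$. We say that $(H,\mu)$ is *$(q,\theta)$-unbreakable* if

- every vertex has weight at most $\theta$, and $\mu(H)>3\theta$;
- every cut with at most $q$ edges has a side of weight at most $\theta$.

A set is *small* if it has boundary at most $q$ and weight at most $\theta$. A set $M$ is *independent* if $|X\cap M|\le|\partial X|$ for every small $X$. The *rank* $\operatorname{rk}(Y)$ is the largest size of an independent subset of $Y$. Rank is monotone and subadditive, and a subset of a small set $X$ has rank at most $|\partial X|$.

Apart from polynomial time steps, the constructions of Sections 2 and 3 only search through sets of at most $q$ vertices or edges. They take time $n^{O(q)}$.

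**Theorem 1** *Let $(H,\mu)$ be $(q,\theta)$-unbreakable.*

*(a) A union of two small sets is small if its boundary is at most $q$.*

*(b) If $g\operatorname{rk}(Y)\le q$, then $H-Y$ has a component of weight at least $\mu(H)-\theta$, called the large component. Its complement, which includes $Y$, lies in a small set of boundary at most $g\operatorname{rk}(Y)$. In particular, a set of weight more than $\theta$ has rank more than $q/g$.*

**Proof.** In (a), the complement of the union has weight more than $\theta$.

For (b), let $M$ be a largest independent subset of $Y$. Call a small set $X$ tight if $|X\cap M|=|\partial X|$. By (a) and submodularity of the boundary, a union of tight sets is tight. Every vertex of $Y\setminus M$ lies in a tight set, so a single tight set contains them all. Adding the missing vertices of $M$ one at a time gives a small set $W\supseteq Y$ of boundary at most $g|M|$.

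Now add to $W$ the small components of $H-W$, one at a time. The boundary does not increase, so $W$ stays small. Each remaining component has weight at least $\mu(H)-\theta$, so there is exactly one. ∎

The next theorem merges cycles. We use the following consequence of Mader's theorem [19, Chapter 73]. Given disjoint classes of vertices, one can find in polynomial time a maximum family of disjoint paths joining distinct classes. If the family has $m$ paths, then some set of at most $2m$ vertices meets all such paths.

**Theorem 2** *Let $H$ have maximum degree at most $g$ and nonnegative vertex weights, and let $F$ be a set of at most $c$ additional edges, where $c\ge1$. Suppose that disjoint cycles $C_i$ of $H+F$ together contain $F$ and have weight $w$, and that each $C_i$ contains a set $M_i$ of $t=g^8c^2$ marks. Call $X$ exceptional if $|X\cap M_i|>|\partial_HX|$ for some $i$. Suppose that there are no $z+1$ disjoint exceptional sets, where $z\ge1$.*

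*Then we can find at most $3z-2$ disjoint cycles that together contain $F$ and have weight at least $w/2$. Each contains at least $t/2$ vertices of a single $M_i$.*

If the $M_i$ are independent in a $(q,\theta)$-unbreakable graph with $q\ge t$, then exceptional sets have small complements. Thus $z=1$, and we obtain a single cycle.

**Proof.** Set all weights outside the cycles to zero. Suppose that there are currently $N\ge3z-1$ cycles, each owning at least $t/2$ marks from one $M_i$. We describe a step that decreases $N$. The steps with $2^j<N\le2^{j+1}$ form a phase. Every cycle has a counter, which is reset to zero when a phase begins. A step will increase the sum of the counters by at most $g$, so this sum is at most $gN$.

Partition the cycles into paths, called arcs. An arc contains no edge of $F$ and at most $t/g^3$ owned marks. It is a single vertex or has weight at most $w/(g^3N)$. Greedy cutting gives at most $c+N+3g^3N\le AN$ arcs, where $A=4g^3c$. Call a cycle *eligible* if it has at most $8A$ arcs and its counter is less than $8g$. The number $e$ of eligible cycles satisfies $e\ge\lceil3N/4\rceil\ge2z$.

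Make each eligible cycle a class, and put all other cycles into one more class. Let $S$ meet all paths of $H$ between distinct classes. For an eligible cycle $C'$, let $X_{C'}$ be the union of the components of $H-S$ that meet $C'$. These sets are disjoint, and their boundaries sum to at most $g|S|$. Unless $X_{C'}$ is exceptional,
$$t/2\le|S\cap C'|+|\partial X_{C'}|.$$
Hence $(g+1)|S|\ge(e-z)t/2\ge3Nt/16$. Mader's theorem gives at least $Nt/(12g)$ disjoint *links* between distinct classes, which we may take to be internally disjoint from all cycles.

Choose some eligible cycles to be *left* cycles, so that at least half of the links have exactly one end on a left cycle. A random choice achieves this in expectation. Discard the other links. On each left cycle keep only the arc with the most links. At least $Nt/(192gA)\ge2AN$ links remain, so the bipartite multigraph of arcs and links has a cycle of length at most $g$. Add its links, and on each of its arcs delete the part strictly between the two link ends.

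The result is again a family of disjoint cycles containing $F$. Suppose that $j$ left cycles were involved. Each of them leaves a single path, and every new cycle contains one of these paths. Thus at least $j+1$ cycles are replaced by at most $j$. Each new cycle chooses one such path, and inherits its surviving marks and its counter, increased by one.

A set of marks is passed on at most $8g$ times per phase, and loses at most $t/g^3$ marks each time. It therefore loses at most $t/2$ marks in all. A step loses weight at most $w/(g^2N)$, and the sum of this over all $N$ is at most $w/2$. ∎

We next turn paths into a cycle. We use the following result of Guha, Moss, Naor, and Schieber [12]. Suppose that the vertices of a graph have costs and fractional values, that terminals have cost 0 and value 1, and that every vertex set separating two terminals has value at least 1. Then one can find in polynomial time a tree connecting the terminals, with cost at most $O(\log n)$ times the fractional cost.

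**Theorem 3** *Let $(H,\mu)$ be $(q,\theta)$-unbreakable with $q\ge g^{14}$, and let $\nu$ be a 0/1 weighting of the vertices.*

*(a) Suppose that we are given disjoint paths of rank at least $g^{13}$ whose interiors have total $\nu$-weight $w$. Suppose that each end of each path lies in a connected subgraph of rank at least $g^{13}$ that avoids the interior of that path. Then we can find a cycle of $\nu$-weight at least $w/g^{16}$.*

*(b) If $\mu=\nu$ and we are given a path of weight $w\ge8\theta$, then we can find a cycle of weight at least $w/(2g^{16})$.*

**Proof.** From each end, grow a connected set inside the given subgraph until its rank is exactly $g^{11}$. Call this set a *tail*. A tail lies in a small set of boundary at most $g^{12}$, which cannot contain a whole path. So the tail meets at most $g^{12}$ paths. We can therefore color the paths with $4g^{12}+1$ colors so that no tail meets another path of its own color. Keep the heaviest color class, of weight $w'$.

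Cut the interiors of the kept paths into subpaths, called *units*, with rank at least $g^8$ and less than $2g^8$. Delete any fewer than $g$ units. By Theorem 1, everything outside the large component has rank at most $2g^{10}$. The tails are connected, avoid the units, and have rank $g^{11}$, so they all lie in the large component.

Contract each unit to a vertex whose cost is its weight and whose value is $1/g$. Give all other vertices cost 0 and value 1, and take the ends of the kept paths as terminals. By [12] there is a connected subgraph $K$ that contains these ends, contains units of total weight at most $w'/2$, and avoids the other units. Each maximal run of avoided units is the interior of an *ear*, that is, a path with both ends in $K$. At a loss of $O(\log n)$, keep $m$ ears whose weights agree within a factor 2.

If $m<4$, close one ear through $K$. Otherwise partition a spanning tree of $K$ into subtrees, each containing between 8 and $9g$ ends of ears. The ears form a multigraph on at most $m/4$ subtrees. While at least $m/2$ ears remain, select a cycle of length at most $g$ in this multigraph and delete its vertices. This gives at least $m/(18g^2)$ disjoint cycles of $H$, each containing an ear. Each has rank at least $g^8$, so Theorem 2 merges them. The total loss is $O(g^{14}\log n)\le g^{16}$, which proves (a).

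For (b), take the shortest prefix and the shortest suffix of weight more than $\theta$. The part between them has weight at least $w/2$. All three parts have rank more than $q/g$, so (a) applies. ∎

We also need cycles through prescribed edges. Call a vertex set $T$ *linked* if the large component of $H-S$ meets $T$ whenever $|S|<|T|$.

**Theorem 4** *Let $(H,\mu)$ be $(q,\theta)$-unbreakable with $q\ge(gc)^{15}$, and let $T$ be linked with $|T|\le2c$. We can find disjoint paths, one starting at each vertex of $T$, each of rank at least $2(gc)^{12}$. Together they lie in a small set of boundary at most $5(gc)^{13}$.*

**Proof.** We grow the paths, and let $T$ denote their current far ends. Each path has a set of retired vertices, of rank at most $2(gc)^{12}$. Let $Q$ be the union of these sets, initially empty, and let $K$ be the large component of $H-Q-T$. We maintain two properties:

- the paths avoid $K$;
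- the large component of $H-Q-S$ meets $T$ whenever $|S|<|T|$.

All the large components used below exist by Theorem 1.

Suppose first that for some $S$ with $|S|=|T|$, the large component $K'$ of $H-Q-S$ misses $T$ and differs from $K$. Then $K'\subset K$. By the second property, every vertex of $S$ lies outside $Q$ and has a neighbor in $K'$. Hence $S\subseteq K\cup T$. The same property and Menger's theorem give $|T|$ disjoint paths from $T$ to $S$ in $H-Q-K'$. Apart from their first vertices these paths lie in $K$. Extend our paths along them, and replace $T$ by $S$. Both properties persist, since every path from the old ends to $K'$ in $H-Q$ meets $S$.

Suppose now that there is no such $S$. Take a path whose retired set has rank less than $2(gc)^{12}$, and let $v$ be its end. The second property, applied to $T-v$, shows that $v$ has a neighbor $u\in K$. Retire $v$ and extend the path to $u$. To check the second property, suppose that $|S|<|T|$ and that the large component of $H-Q-v-S$ misses $T-v+u$. Then it misses $T$, so $|S+v|=|T|$ and the component equals $K$. This is impossible, because $u\in K$.

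Each move shrinks $K$, so eventually all retired sets have rank $2(gc)^{12}$. Since $\operatorname{rk}(Q\cup T)\le5c(gc)^{12}$, Theorem 1 gives the required small set. ∎

**Theorem 5** *Let $(H,\nu)$ be $(q,\theta)$-unbreakable, with 0/1 weights and $q\ge(gc)^{15}$. Suppose that we are given a path of weight $w\ge(gc)^{32}\theta$. Let $F$ be a matching of at most $c$ additional edges whose set of ends is linked. Then we can find a cycle of $H+F$ that contains $F$ and has weight at least $w/(gc)^{32}$.*

**Proof.** Put $s=(gc)^{12}$ and $t=g^8c^2$. Theorem 4 gives paths from the ends of $F$, which we call *strands*, inside a small set $W$. The graph $H-W$ is $(q/2,\theta)$-unbreakable, and it contains a subpath of the given path of weight at least $w/(gc)^{14}$. By Theorem 3(b) it has a cycle $D$ of weight at least $w/(gc)^{31}>\theta$. From now on ranks are taken in $H$. Cut $D$ into units of rank at least $t$ and less than $2t$.

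The *stem* of a strand is its shortest prefix of rank $t$. The remaining *outer part* contains an independent set of size $s$. Orient the edges of $F$. Call the strands at their heads outgoing, and the others incoming.

Consider an outgoing strand and an incoming strand, with independent sets $M$ and $M'$. Every vertex set $X$ satisfies
$$|M\setminus X|+|M'\cap X|+|\partial X|\ge s,$$
because $X$ or its complement is small when $|\partial X|<s$. So there are $s$ edge-disjoint paths from $M$ to $M'$ with distinct ends. A small set of boundary $b$ meets at most $2b$ of them, since each such path starts in the set or crosses its boundary.

Thus at least $s/2$ of these paths avoid all stems, and each unit meets at most $4gt$ of them. Let the cost of a path be the total weight of the units that it meets. Among the paths avoiding the stems, select the $4g^2c^3$ cheapest, and divide them into $2gc^2$ numbered groups of $2gc$ paths. Do this for each of the at most $c^2$ pairs of strands. The total cost is at most
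$$c^2\cdot4g^2c^3\cdot\frac{8gt}{s}\,\nu(D)\le\frac{\nu(D)}4.$$
Call a unit *intact* if no selected path meets it.

Fix a group number. Consider the union of all outer parts with the paths of this group, for all pairs. A set of fewer than $|F|$ vertices misses some outgoing outer part, some incoming outer part, and one of the $2gc$ edge-disjoint paths between them. By Menger's theorem, this union has disjoint paths from the first vertices of the outgoing outer parts to those of the incoming ones. Together with $F$ and the stems they form disjoint directed cycles, which we regard as a circulation.

Average these circulations over all group numbers, and add flow $1/2$ around $D$. A vertex of $D$ lies on no strand and on at most $gc^2$ selected paths. Hence every vertex carries flow at most 1, while $F$ and the stems carry flow exactly 1. The intact units carry flow $1/2$ and have weight at least $3\nu(D)/4$.

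A circulation on these arcs is constant along each intact unit. By integrality of network flows, we can find disjoint cycles containing $F$, the stems, and intact units of weight at least $3\nu(D)/8$. Discard the cycles that contain neither a stem nor an intact unit. The others have rank at least $t$, and Theorem 2 merges them. ∎

## 3 Collecting Regions along a Cycle

We fix the parameters
$$c_0=g^{16},\qquad c=g^{20},\qquad q=g^{700h},\qquad B=8qg^h,\qquad J=gB.$$
An *instance* consists of a graph $G$, a set $R$ of $k$ *terminals*, and a nonempty set $F$ of *required* edges. Required edges may be loops or parallel edges, and $G-F$ is simple. A *solution* is a cycle containing $F$. Its *value* is its number of terminals, and OPT is the largest value.

Let $P$ be a solution. A *region* of weight $w$ for $P$ consists of a subgraph $H$ of $G-F$ of maximum degree at most $g$, a cycle $D$ of $H$, and the indicator $\nu$ of a set of $w$ terminals on $D$. It must satisfy three conditions.

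- **(R1)** $(H,\nu)$ is $(q/g,\,w/J^5)$-unbreakable.
- **(R2)** $P\cap H$ consists of at most $J$ paths. Every non-required edge of $P$ with both ends in $H$ belongs to $H$.
- **(R3)** $V(P)\cap V(H)$ lies in no small set of boundary less than $q/g^2$.

A *relaxed solution* consists of a solution $P$ and disjoint *items*. An item is a region for $P$, or a terminal on $P$, which has weight 1. Item $i$ has its weight $w_i$ and is assigned a *size* $\sigma_i\ge1$, where $\sum\sigma_i\le k$. The *credit* of the relaxed solution is $\sum w_i\sigma_i^\varepsilon$.

For the rest of this section we subdivide every required edge, so that the new vertices lie outside all regions. A *port* of a vertex set $I$ is an edge of $P$ with exactly one end in $I$, called its inner end.

**Theorem 6** *In a region $H$ of weight $w$ we can find one of the following.*

*(A) A set $I\subseteq V(H)$ with at least one and at most $J^2$ ports, having the following property. Take any at most $c$ ports, divided into pairs. Their inner ends are distinct. If we join the inner ends of each pair by a new edge, then we can find a cycle of weight at least $w/J^5$ that consists of all the new edges together with edges of $H[I]$.*

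*(B) A cycle $D'$ of $H$, disjoint from $P$ and of weight at least $w/J^5$, together with $q/g^3$ disjoint paths of $H$ from $D'$ to $P$, internally disjoint from both.*

**Proof.** Put $\theta=w/J^5$, $q'=(gc)^{15}$, $s=2(2gc+1)q'$, and $\kappa=w/(4gcJ)$. Let $p(I)$ be the number of ports of $I$, and define
$$\Phi(I)=|\partial_HI|+2gc\,p(I).$$
Starting from $I=V(H)$, we shrink $I$ while maintaining
$$\nu(I)>\theta,\qquad\nu(I)\ge\kappa(\Phi(I)-s).\tag{1}$$
This holds initially by (R2). It implies $\Phi(I)\le s+4gcJ\le J^2$. It also implies $\nu(I)\ge\kappa\ge w/J^2$. Indeed, this is immediate if $\Phi(I)>2s$, and otherwise (R1) gives $\nu(I)\ge w-\theta$.

Suppose that a cut of $H[I]$ with at most $q'$ edges has sides $I_1,I_2$, both of weight more than $\theta$. Then $\Phi(I_1)+\Phi(I_2)\le\Phi(I)+s$. So one side satisfies (1), and we pass to it.

If there is no such cut, then $H[I]$ is $(q',\theta)$-unbreakable. Suppose that there are a set $T$ of at most $c$ ports and a set $S\subseteq I$ with $|S|<|T|$, such that the large component $K$ of $H[I]-S$ contains no inner end of $T$. Let $I'$ consist of $K$ and those maximal subpaths of $P$ inside $S$ whose two neighbors on $P$ both lie in $K$. Every other maximal subpath inside $S$ creates at most one new port. Hence
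$$p(I')\le p(I)-|T|+|S|<p(I),\qquad|\partial_HI'|\le|\partial_HI|+gc.$$
So $\Phi$ drops by at least 1, while the weight drops by at most $\theta\le\kappa/4$. Thus $I'$ satisfies (1), and we pass to it.

When neither move applies, the inner ends of any at most $c$ ports are distinct and linked in $H[I]$. The cycle $D$ meets $I$ in at most $J^2$ paths, so $H[I]$ has a path of weight at least $w/J^4$. If $I$ has a port, Theorem 5 gives (A), since $J\ge(gc)^{32}$.

Otherwise $I$ is disjoint from $P$. Theorem 3(b) gives a cycle $D'$ in $H[I]$ of weight more than $\theta$. If $|S|<q/g^3$, then the large component of $H-S$ meets $D'$. It also meets $P$, by (R3) and Theorem 1. Menger's theorem gives (B). ∎

**Theorem 7** *There is $\Lambda=g^{O(h)}$ with the following property. If $|F|\le c_0$, then from a relaxed solution of credit $\Psi$ we can find a solution of value at least $\Psi/(\Lambda k^\varepsilon)$.*

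**Proof.** If single terminals supply half of the credit, we return $P$. Otherwise classify the regions by weight and size, rounded down to powers of 2, and by the outcome of Theorem 6. Some class has $N$ regions, with rounded weight $w$ and rounded size $\sigma$, such that $Nw\sigma^\varepsilon\ge\Psi/g^2$. Since $N\sigma\le k$, it suffices to obtain value $wN^{1-\varepsilon}/g^{O(h)}$.

*Outcome (A).* Form an Eulerian multigraph whose vertices are the $N$ sets $I$, and whose edges are the stretches of $P$ between consecutive visits to these sets. To *discard* a set means to let $P$ pass through it unchanged, concatenating the corresponding edges. This never increases the boundary of a family of surviving sets. We shall discard sets until there is a connected spanning Eulerian subgraph of degree at most $c$.

We group the sets into *nodes* in a series of levels, starting with one set per node. Suppose that there are $m$ nodes, each of boundary at most $d$. Initially $d=J^2$, and we stop when $d\le g^{19}$. Let $b=\lceil d/g^2\rceil$. For $i=0,1,\dots$ do the following.

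1. Partition the surviving nodes into maximal $b$-edge-connected parts, allowing single nodes.
2. Consider the parts with fewer than $2^{i+1}$ nodes and boundary at most $gb$. If they contain at least $4m/g$ nodes, make these parts the nodes of the next level, discard everything else, and end the level.
3. Otherwise discard all parts with fewer than $2^{i+1}$ nodes.

In iteration $i$ all parts have at least $2^i$ nodes, so fewer than $bm/2^i$ edges join distinct parts. Hence the parts with fewer than $2^{i+1}$ nodes and boundary more than $gb$ contain at most $4m/g$ nodes. Step 3 therefore discards at most $8m/g$ nodes. It cannot discard all nodes within $\log m+1$ iterations, so step 2 eventually succeeds.

A level replaces $d$ by $gb\le2d/g$, so there are $O(h)$ levels. The number of nodes times the least number of sets in a node drops by at most a factor $g$ per level. Thus $N/g^{O(h)}$ sets survive.

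Call an edge *special* if its stretch contains a required edge. There are at most $c_0$ special edges. Without them, each surviving part at any level is still $(b/2)$-edge-connected on its nodes. Giving its edges value $8/b$ yields a fractional 4-edge-connected subgraph of degree at most $8g^2$. Lau, Naor, Salavatipour, and Singh [16] round a fractional solution of an edge-connectivity problem with degrees at most $\Delta$ to an integral one with degrees at most $2\Delta+3$. The resulting 4-edge-connected subgraph has two edge-disjoint spanning trees [19, Chapter 51]. Combining the levels, each final node has two edge-disjoint trees that span its sets, avoid the special edges, and have degree $O(hg^2)$.

Take all edges between final nodes, all special edges, and the first tree of every final node. Each final node has even boundary, so edges of its second tree can make all degrees even. We obtain a connected Eulerian subgraph of degree at most $g^{19}+2c_0+O(hg^2)\le c$.

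Take an Euler tour of this subgraph, and treat the surviving sets $I$ in turn. The excursions of the current tour outside $I$ pair up the ports of $I$ that are in use. Theorem 6(A) supplies disjoint paths inside $I$ that join these excursions into a single tour again. At the end we have a solution with weight at least $w/J^5$ in every surviving set.

*Outcome (B).* Call the ends on $P$ of the paths in Theorem 6(B) *feet*, and put $r=g^8$. The required edges cut $P$ into at most $c_0$ paths, and $q/g^3\ge c_0r^h$. So for each region we can keep $r^h$ feet lying on one of these paths.

Let $z=r\lceil N^{1/h}\rceil$, so that at most $z^h$ feet are kept in all. For $0\le j\le h$, divide the feet on each path into consecutive blocks of $z^j$, the last possibly shorter. The subpath spanned by a block is a *window* of level $j$. For $j\ge1$ it has at most $z$ subwindows, of level $j-1$. Each region has feet in $r$ distinct subwindows of some window, since otherwise it would have at most $(r-1)^h$ feet. Assign it to such a window, and keep at least $N/h$ regions assigned at a common level. The windows of this level are disjoint, so we treat them separately.

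Consider the graph of maximum degree 3 formed by one window, the cycles $D'$ assigned to it, and $r$ paths from each cycle to distinct subwindows. Mark the ends of these paths on the cycles. Suppose that $X$ contains no whole subwindow. Then each mark in $X$ gives an edge of $\partial X$ on its path or subwindow, and these edges are distinct for the marks of one cycle. So there are at most $z$ disjoint exceptional sets. Theorem 2 gives a cycle $D^*$ with a $1/(6z)$ fraction of the weight and at least two marks of one original cycle.

After the deletion of any one vertex, the path from one of these two marks survives, and its foot can still reach an end of the window. Hence there are two disjoint paths from the ends of the window to $D^*$. Replace the window by these two paths and the heavier part of $D^*$ between them. Over all windows this gives value at least $Nw/(12hzJ^5)$, as required. ∎

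## 4 The General Case

We now find a relaxed solution whose credit is at least half the optimum. We use the randomized algorithm of Björklund, Husfeldt, and Taslaman [4]. It finds a cycle through $j$ specified vertices or edges, if one exists, in time $2^jn^{O(1)}$.

Boundaries in $G$ now count only non-required edges. Call a vector $x\in[0,1]^{E(G)\setminus F}$ *proper* if $x(\partial\{v\})\le2$ for every vertex $v$. We first extract a minor of low degree from such a vector.

**Theorem 8** *Let $k\ge20$ and let $x$ be proper. We can find one of the following.*

*(a) A set $W$ with $x(\partial W)\le2q$, such that $W$ and its complement each have at most $0.9k$ terminals.*

*(b) A component $G_0$ of $G-F$ with more than $0.9k$ terminals, a partition of $G_0$ into connected clusters, and a connected multigraph $\Gamma$ on the clusters whose edges are edges of $G_0$. The maximum degree of $\Gamma$ is at most $g/5$. Weighted by numbers of terminals, $\Gamma$ is $(q,k/10)$-unbreakable. Every small set $W$ of $\Gamma$ satisfies $x(\partial W)\le2|\partial_\Gamma W|$.*

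**Proof.** We stop with (a) whenever we meet a suitable set. So every set with $x(\partial W)\le2q$ that we meet has fewer than $k/10$ or more than $0.9k$ terminals. Adding the components of $G-F$ one at a time shows that $G_0$ exists.

We maintain a partition of $G_0$ into connected clusters with $x(\partial W)\le2$, starting from single vertices. Compute a Gomory–Hu tree [19, Chapter 15] of the clusters under $x$, and contract its edges of value at least 1. Choose a vertex of the contracted tree such that each branch at it has at most $k/2$ terminals. The clusters in this vertex are the *core* clusters.

Each branch has $x$-boundary less than 1. Replace its clusters by the connected components that the branch induces in $G_0$. If two non-core clusters are now adjacent, merge them. Repeat the whole procedure until the partition does not change. Every cluster formed has at most $k/2$ terminals, and hence fewer than $k/10$.

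At the end, non-core clusters have $x$-boundary less than 1 and are adjacent only to core clusters. View each non-core cluster as a job whose size is its $x$-boundary. The values $x$ assign the jobs fractionally to adjacent core clusters, with load at most 2. By Lenstra, Shmoys, and Tardos [17], such an assignment can be made integral while adding at most one job size to each load. Jobs of size zero go to any neighbor.

Attach the jobs to their core clusters one at a time. The $x$-boundaries stay at most 5, so clusters still have fewer than $k/10$ terminals. Every cut of the final clusters separates two core clusters, and so has $x$-value at least 1.

Put each edge $e$ between clusters into $\Gamma$ independently with probability $\min(1,\beta x_e)$, where $\beta$ is a suitable constant times $\log n$. By the Chernoff bound, a cut of value $s$ receives fewer than $s/2$ edges with probability at most $e^{-\beta s/16}$. There are $O(n^{2s})$ cuts of value at most $s$ [14]. So with probability at least $1/2$, every cut receives at least half its value, and all degrees are $O(\log n)\le g/5$.

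We check connectivity and degrees, list all cuts with at most $q$ edges, and repeat the sampling if necessary. If none of the listed cuts gives (a), then (b) holds. ∎

Call an instance with $k\ge1$ terminals *admissible* if $|F|\le J-7B\log k$. We shall prove the following statement by induction on $k$.

> $(*)$ For every admissible instance that has a solution, we can find a relaxed solution of credit at least $\mathrm{OPT}\cdot k^{-1/\log n}$.

This credit is at least $\mathrm{OPT}/2$. An instance with $|F|\le c_0$ is admissible, and for it $(*)$ and Theorem 7 give a solution of value at least $\mathrm{OPT}/(2\Lambda k^\varepsilon)$. Put
$$\delta=(g^{38}\Lambda J^8)^{-h}.$$
We identify a set of clusters with its set of vertices. For a vector $a$ on the non-required edges, $a(Z)$ denotes its sum over the edges of $Z$.

**Theorem 9** *Assume $(*)$ for instances with fewer than $k$ terminals. Consider an admissible instance in case (b) of Theorem 8. Let $R'$ be a set of terminals in $G_0$, with fewer than $\delta k$ in each small set of $\Gamma$, and let $L\ge1$. Call a solution spread if it has at least $L/g$ vertices of $R'$, of which at most $L/J^8$ lie in any one small set.*

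*We can find either a relaxed solution of credit at least $L$, or a vector $a\ge0$ such that $a\cdot x\le1/4$ and $a(Z)\ge1$ for every spread solution $Z$.*

**Proof.** The clusters met by a spread solution lie in no small set, so they have rank more than $q/g$. We try all choices of $q/g$ vertices in distinct clusters that form an independent set, and use [4] to find a solution $P$ through such vertices. If there is none, then there is no spread solution, and we return $a=0$.

*Packing.* Call a small set *narrow* if its boundary in $\Gamma$ is at most $g^{16}$. A *column* is a path of $G_0$ together with a narrow set $W$ such that

- $\Gamma-W$ is connected;
- the interior of the path lies in $W$, and its two ends lie outside $W$;
- the clusters met by the interior have rank at least $g^{15}$.

The column *uses* three narrow sets, namely $W$ and the clusters of its two ends.

Let $\rho=2\Lambda(\delta k)^\varepsilon$. Separately for each power of two $\lambda$ with $1\le\lambda\le L/J^8$, we try to find $T=\lceil L/(g^{21}\lambda)\rceil$ columns, one after another. The path of each column must avoid the sets used earlier. It must also have $\ell=\lceil\lambda/(2\rho)\rceil$ *designated* interior vertices, which are cheap in the following sense.

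The load of a small set is its number of previously designated vertices, divided by $\ell$. Choose a small set at random with probability proportional to $2^{\text{load}}$. The price of a vertex is the probability that this set contains it. A vertex is *cheap* if it belongs to $R'$ and has price at most $J^{-6}$.

To find the next column, we try every $W$, every pair of ends $u,v$, and every set of at most $g^{15}$ edges whose ends in $W$ certify the rank condition. We form an instance on $u$, $v$, and the unused part of $W$. Its required edges are the certifying edges and a new edge $uv$. Its terminals are its cheap vertices in $W$. It has at most $c_0$ required edges and fewer than $\delta k$ terminals, so we can approximate it within $\rho$. Thus we succeed whenever the path of some column avoids the used sets and has at least $\lambda/2$ cheap interior vertices.

*If every packing fails.* Let $a_\lambda$ be $4g^2\lambda/L$ times the sum of the incidence vectors of $\partial W$, over the sets $W$ used in the packing for $\lambda$. There are at most $3L/(g^{21}\lambda)$ such sets, each with $x(\partial W)\le2g^{16}$. Hence $a_\lambda\cdot x\le24/g^3$, and $a=\sum_\lambda a_\lambda$ satisfies $a\cdot x\le1/4$.

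Let $Z$ be spread. It meets $G_0$ in at most $J$ paths. Cut each greedily into consecutive segments, each as long as possible subject to lying in a narrow set. Ignore the first and last segments of each path. The other segments contain at least $L/g-2L/J^7$ vertices of $R'$. So for some $\lambda$, at least $L/(g^2\lambda)$ of them each contain between $\lambda$ and $2\lambda$ vertices of $R'$.

Consider the moment when the packing for this $\lambda$ failed. The prices on $Z\cap R'$ sum to at most $L/J^8$, so at most $L/J^2$ of these vertices are not cheap. Hence at least $L/(2g^2\lambda)$ of the segments have at least $\lambda/2$ cheap vertices each.

For each such segment choose an inclusion-maximal narrow set $W$ containing it. A small component of $\Gamma-W$ could be added to $W$, so $\Gamma-W$ is connected. Extend the segment along $Z$ in both directions, up to and including the first vertex outside $W$, and call the result $Y$. By the greedy choice, the forward extension is one vertex, and the backward extension stays within the preceding segment. So each edge of $Z$ lies in at most two of the paths $Y$.

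The greedy choice also shows that $Y$ lies in no narrow set, even without its first vertex. By Theorem 1, the clusters of its interior have rank at least $g^{15}$. Thus $Y$ and $W$ form a column. Since the packing failed, $Y$ meets a used set, and so contains an edge leaving that set. Therefore $a(Z)\ge a_\lambda(Z)\ge1$.

*If some packing succeeds.* We build a region. Each cluster meets the path of at most one column. Inside each cluster take a minimal tree containing

- the ends of the edges of $\Gamma$ in the cluster;
- one vertex of $P$, if there is one;
- one interior vertex of the column, if there is one, and any ends of the column.

Let $H$ be the union of these trees, the edges of $\Gamma$, the column paths, and $P\cap G_0$. Its maximum degree is at most $g$, and (R2) holds. Define $\mu$ by placing the weight of each cluster on one vertex of its tree.

Let $X\subseteq V(H)$ have boundary $b\le q/g$ in $H$. Let $X^-$ consist of the clusters whose trees lie in $X$, and $X^+$ of those whose trees meet $X$. Every set of clusters between $X^-$ and $X^+$ has boundary at most $gb$ in $\Gamma$. By Theorem 1(a), these sets are all small if one of them is. It follows that $(H,\mu)$ is $(q/g,k/10)$-unbreakable, and that $X^+$ is small whenever $X$ is.

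This has two consequences. Every column path has rank at least $g^{13}$ in $H$, since otherwise the clusters of its interior would lie in a small set of boundary less than $g^{15}$. Also, a small set containing $V(P)\cap V(H)$ has boundary at least $q/g^2$.

For a column with set $W$, the trees outside $W$ and the edges of $\Gamma-W$ form a connected subgraph of weight more than $k/10$. It contains both ends of the column and avoids the interior. So Theorem 3(a) gives a cycle $D$ with $w\ge T\ell/g^{16}$ designated vertices. Let $\nu$ be their indicator.

It remains to show that small sets have little $\nu$-weight. Since $2^y\le1+y$ for $0\le y\le1$, each column multiplies $\sum2^{\text{load}}$ by at most $1+J^{-6}$. There are $n^{O(q)}$ small sets in $\Gamma$, so every final load is at most $gq/2+2T/J^6$.

Let $X$ be small in $(H,\mu)$. At most $q$ column paths cross its boundary, and those contained in $X$ have all their designated vertices in $X^+$. Using $T\ge J^8/g^{21}$, we get
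$$\nu(X)\le(gq+2T/J^6)\,\ell\le3T\ell/J^6\le w/J^5.$$
This proves (R1). It also shows that $\mu$ and $\nu$ define the same small sets, which proves (R3).

Take $P$ with this single region, and give the region size $k$. The credit is
$$wk^\varepsilon\ge\frac{Lk^\varepsilon}{2g^{37}\rho}=\frac{L\,\delta^{-\varepsilon}}{4g^{37}\Lambda}\ge L.$$
∎

**Theorem 10** *Statement $(*)$ holds, by a randomized algorithm with running time $\exp((\log n)^{O(h^2)})$.*

**Proof.** If $k<20$, we find an optimal solution by applying [4] to every subset of the terminals. Its terminals become items of size 1.

Let $k\ge20$, let $Z$ be an optimal solution, and let $L=\mathrm{OPT}$. The algorithm tries all values of $L$, and the case $L=0$ is settled by [4]. Call a relaxed solution *good* if it satisfies $(*)$. We describe a *round*, which takes a proper vector $x$. It produces a good relaxed solution, or a vector $a\ge0$ with
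$$a\cdot x\le1/2,\qquad a(Z)\ge1.\tag{2}$$

Apply Theorem 8. We first define disjoint sets $W_i$, each with $x(\partial W_i)\le2q$ and with $k_i\le0.9k$ terminals. In case (a) they are $W$ and its complement.

In case (b), we greedily choose small sets of $\Gamma$ that each cover at least $\delta k$ new terminals, for as long as possible. There are at most $1/\delta$ of them. In $\Gamma$ we have
$$|\partial(W\setminus W')|+|\partial(W'\setminus W)|\le|\partial W|+|\partial W'|.$$
So whenever two sets overlap, one of them can give up the intersection without increasing its boundary. We make the sets disjoint in this way, and add $V(G)\setminus V(G_0)$ as one more set.

Let $R'$ be the set of terminals outside all $W_i$. It is empty in case (a), and satisfies the hypothesis of Theorem 9 in case (b). Let $a_0$ be the sum of the incidence vectors of the sets $\partial W_i$, with coefficients $k_i/(8qk)$. Then $a_0\cdot x\le1/4$. The round performs three operations.

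*Restricting.* We try as a new terminal set the terminals in any union of sets $W_i$. In case (b) we also try the part of $R'$ in any small set. Whenever the new set has $k'$ terminals with $1\le k'\le k/2$, we recurse, and multiply the sizes in the answer by $k/k'$. This multiplies the credit by $(k/k')^\varepsilon$.

*Splitting.* We try every subfamily $U_1,\dots,U_m$ of the $W_i$, and let $U_0$ contain the remaining vertices. We guess the edges of $Z$ between different sets $U_i$, allowing at most $B$ non-required ones at each $U_i$ with $i\ge1$. We also guess how the paths of $Z$ inside each set pair up these edges.

We treat the sets met by $Z$ in turn. For the correct guess we maintain a cycle through $F$ that agrees with $Z$ in the untreated sets. To treat $U_i$, replace each excursion of this cycle outside $U_i$ by a new required edge. The ends of the excursions are known from the guesses and the earlier answers. The part of $Z$ in $U_i$ gives a solution of the resulting instance on $U_i$, and any other solution may be substituted for it.

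If $i\ge1$ and $U_i$ has terminals, the instance has at most $|F|+B$ required edges and at most $0.9k$ terminals. It is admissible, and we recurse. Otherwise we take any solution, found by [4]. The final cycle, with the items of all the answers, is a relaxed solution. Guesses that do not lead to a cycle through $F$ are ignored.

*Packing.* In case (b) we apply Theorem 9. We let $a$ be $a_0$ plus the vector that it returns, if any.

We now check the round. If $a_0(Z)\ge1$, then (2) holds. Otherwise call $W_i$ *thick* if $Z$ has more than $B$ edges in $\partial W_i$. The thick sets contain fewer than $8qk/B=k/g^h$ terminals. There are four cases, of which we take the first that applies.

1. $Z$ has at least $L/g$ terminals in thick sets. Restricting to these sets gives a good answer.
2. $Z$ has fewer than $L/g$ terminals in $R'$. Splitting with the sets that are not thick gives credit at least $(1-2/g)L(0.9k)^{-1/\log n}\ge Lk^{-1/\log n}$.
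3. Some small set has more than $L/J^8$ vertices of $Z\cap R'$. Restricting to it gives a good answer, since $\delta^{-\varepsilon}\ge J^8$.
4. $Z$ is spread. Theorem 9 gives a good answer or (2).

Finally, run the ellipsoid method, starting from a ball containing the unit cube. If the center $x$ is not proper, cut with a violated constraint. Otherwise perform a round and cut with $a\cdot y\ge3/4$, stopping if $a=0$. We keep the relaxed solution of largest credit.

Let $\chi$ be the incidence vector of the non-required edges of $Z$. Until a good answer appears, every cut retains the box
$$\tfrac34\chi+\left[0,\tfrac1{4n}\right]^{E(G)\setminus F}.$$
The volume of this box shows that a good answer appears within $n^{O(1)}$ iterations.

We have $J=g^{O(h)}$ and $1/\delta=g^{O(h^2)}$. A call therefore makes $n^{g^{O(h^2)}}$ recursive calls, and its other work obeys the same bound. Every recursive call has at most $0.9k$ terminals, so the depth is $O(\log n)$. Repeating each randomized step $n$ times makes the total failure probability negligible. ∎

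**Theorem 11** *For every fixed $\varepsilon>0$ there is a randomized algorithm that runs in time $\exp((\log n)^{O(1/\varepsilon^2)})$ and, with high probability, approximates the longest cycle of an undirected $n$-vertex graph within a factor $n^\varepsilon$. The same holds for the longest path, for the longest path between two given vertices, and for these problems with nonnegative edge lengths.*

**Proof.** For cycles, make all vertices terminals and try each edge as the only required edge. For paths, add a required edge between the two ends, trying all pairs if the ends are not given. Theorems 10 and 7 give ratio $n^{1/h}(\log n)^{O(h)}$. With $h=\lceil2/\varepsilon\rceil$ this is at most $n^\varepsilon$ for large $n$, and smaller inputs are solved exactly.

With edge lengths, guess the largest length $M$ in an optimal solution and delete all longer edges. We may assume $M>0$. Subdivide each edge of length $l$ with $\lfloor2nl/M\rfloor$ new vertices, and make only these vertices terminals. The rounding loses at most half of the optimum. The new graph has $O(n^3)$ vertices, so it suffices to decrease $\varepsilon$ by a constant factor. ∎
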